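# The Cost of Lipschitz Stability for Relaxed Projection Methods for Split Equality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many projections are needed to solve a system of split equality problems accurately and with Lipschitz dependence on its right-hand side. Projections are taken onto relaxed sets which contain the constraint sets, do not depend on the right-hand side, may change from call to call, and satisfy a common linear error bound with constant $\kappa$. For fixed $\kappa$ and a fixed number of equations, a cascade of CQ-type iterations solves normalized problems with accuracy $\varepsilon$ and Lipschitz constant $\Lambda\ge2\kappa$ in $O(\log(1/\varepsilon)+\Lambda^{-2}\log^2(1/\varepsilon))$ calls. In infinite dimensions, and for $\kappa$ above an absolute constant, every deterministic method needs this order of calls. In this model, therefore, linear convergence is incompatible with uniform Lipschitz stability. The upper bound also covers exact projections onto fixed sets, whereas the lower bound uses changing sets.

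**Keywords** Hilbert space · Split equality problem · Relaxed projection · Lipschitz stability · Oracle complexity

**Mathematics Subject Classification** 47H09 · 47J25 · 65J20 · 90C25 · 90C60

## 1 Introduction

Consider real Hilbert spaces $H_1,H_2,H$, closed convex sets $C\subset H_1$ and $Q\subset H_2$, and bounded linear operators $A:H_1\to H$ and $B:H_2\to H$. The *split equality problem* with datum $b\in H$ reads

$$\text{find } x\in C \text{ and } y\in Q \text{ with } Ax-By=b. \tag{1.1}$$

Its homogeneous form is due to Moudafi [13]. It contains the split feasibility problem of Censor and Elfving [9], whose standard solver is Byrne's CQ algorithm [7]. Algorithms of this kind converge linearly under an error bound [17]. They are often run with larger sets, or other operators, that change during the iteration [4, 8, 19].

Tuyen [15] studied systems of such problems. Motivated by Hadamard's requirement that a solution depend stably on the data, he proposed implicit, explicit and relaxed Tikhonov methods and examined their convergence for exact data. This leaves the motivating question unanswered: how stable can the computed solution be, and what does stability cost?

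The usual methods do not settle it. The limit of Tikhonov's method can have an arbitrarily large Lipschitz constant while the error bound stays fixed (Example 3.7). For the unregularized iteration run to accuracy $\varepsilon$, the standard perturbation estimate gives a Lipschitz constant of order $\sqrt{\log(1/\varepsilon)}$. The stability theorems of Huong, Xu and Yen [11] and of Uderzo [16] concern the solution *set*, and do not control the point that an algorithm returns.

We answer the question for methods that project onto relaxed sets. We assume that these sets are independent of the datum and satisfy a common error bound with constant $\kappa$. Under the normalization and parameter restrictions of Theorem 3.3, the least number of calls that guarantees accuracy $\varepsilon$ and Lipschitz constant $\Lambda$ is of order

$$\log\frac1\varepsilon+\frac1{\Lambda^2}\log^2\frac1\varepsilon . \tag{1.2}$$

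The implied constants depend only on $\kappa$ and the number of equations. For fixed $\Lambda$, the optimal error after $T$ calls is thus $\exp(-\Theta(\sqrt T))$.

The upper bound comes from an explicit scheme. We run several copies of a CQ-type iteration, let each copy take its right-hand side from the preceding one, and average the results. The lower bound holds for all deterministic Borel measurable methods, with no linear span assumption. It therefore covers inertial, self-adaptive, viscosity and Tikhonov schemes.

The model has two limits. The lower bound needs sets that change between calls, and we do not prove it for repeated exact projections onto fixed sets. Also, half-spaces generated at the current iterate, as in [15, 19], depend on the datum and are not covered.

Trade-offs between convergence and stability have been studied for first-order optimization by Chen, Jin and Yu [10], Attia and Koren [3], and Ahn et al. [1]. Those works perturb the objective, the oracle or the starting point, and we know of no earlier bound of the form (1.2). Our lower bound uses resisting oracles [14] with random directions [18], and a family of noncrossing paths suggested by Hammersley's process [2]. The cascade has an analogue in quantum computing, where passing an auxiliary state through many copies removes logarithmic factors [6].

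Section 2 collects elementary tools. Section 3 states the main theorem and analyzes the cascade, and Section 4 proves the lower bound.

## 2 Preliminaries

All spaces are real, products carry the Hilbert product norm, and logarithms are natural. We write $P_K$ for the metric projection onto a nonempty closed convex set $K$, and $d(z,K)$ for the distance to $K$.

**Lemma 2.1** (see [5]) *A point $z\in K$ equals $P_Kw$ if and only if $\langle w-z,z-k\rangle\ge0$ for all $k\in K$. Both $P_K$ and $I-P_K$ are firmly nonexpansive, that is, they satisfy $\|Uz-Uz'\|^2\le\langle Uz-Uz',z-z'\rangle$.*

**Lemma 2.2** *Let $p\in(0,1]$ and $D\ge0$. Suppose that real numbers $S_{j,k}$, $0\le j\le m$, $0\le k\le n$, satisfy $S_{0,k}=0$, $S_{j,0}\le jD$ and*

$$S_{j,k+1}\le(1-p)S_{j,k}+pS_{j-1,k}\qquad(j\ge1,\ k<n).$$

*If $np\ge m\ge1$, then $S_{m,n}\le mD\exp\big(-(np-m)^2/(2np)\big)$.*

*Proof* Let $X_k$ be binomial with parameters $k,p$. Induction on $k$ gives $S_{j,k}\le D\,\mathbb E(j-X_k)_+$. Hence $S_{m,n}\le mD\,\mathbb P(X_n<m)$, and Chernoff's inequality [12, Theorem 4.5] applies. □

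We call a $d\times q$ random matrix *standard* if its entries are independent $N(0,1/d)$ variables.

**Lemma 2.3** *Let $F$ be standard, with $q$ fixed and $d\to\infty$. Then $F^*F\to I$ in probability. If a random vector $v$ is independent of $F$ and $\|v\|$ is bounded in probability, then $F^*v\to0$ in probability.*

*Proof* The first claim is the law of large numbers. Given $v$, the entries of $F^*v$ are centered and have variance at most $\|v\|^2/d$. □

## 3 Main Results

For $i=1,\dots,N$, take closed convex sets $C_i\subset H_1$, $Q_i\subset H_2$ and bounded linear operators $A_i:H_1\to H$, $B_i:H_2\to H$. Put $K_i=C_i\times Q_i$ and

$$L(x,y)=(A_ix-B_iy)_{i=1}^N .$$

For $b\in H^N$, the system of split equality problems of [15] has the solution set

$$\Omega(b)=\Big\{z\in\bigcap_{i=1}^NK_i:\ Lz=b\Big\}.$$

**Definition 3.1** An *instance* consists of these sets and operators together with nonempty closed convex *relaxed sets* $K_{i,t}=C_{i,t}\times Q_{i,t}\supset K_i$, $t\ge1$. Its residuals are given by

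$$R_t(z,b)^2=\sum_{i=1}^Nd(z,K_{i,t})^2+\|Lz-b\|^2 .$$

A datum $b$ is *$\kappa$-regular* if $\Omega(b)\ne\emptyset$ and $d(z,\Omega(b))\le\kappa R_t(z,b)$ for all $z$ and $t$.

When $K_{i,t}=K_i$, this is the usual global linear error bound.

**Definition 3.2** A *method with $T$ calls* knows $L$ and $b$. At call $t=1,\dots,T$ it chooses a point $w_t$ and receives $P_{K_{i,t}}w_t$ for $i=1,\dots,N$. It then returns a point $\mathcal M(b)$. The queries and the output are arbitrary Borel functions of $b$ and the preceding answers.

Fix $\kappa$. The method has *accuracy $\varepsilon$* and *Lipschitz constant $\Lambda$* if

$$d(\mathcal M(b),\Omega(b))\le\varepsilon,\qquad\|\mathcal M(b)-\mathcal M(b')\|\le\Lambda\|b-b'\|$$

for every instance with $\|L\|\le1$ and all $\kappa$-regular data $b,b'$ whose solution sets meet the closed unit ball. The least number of calls of such a method is denoted by $T(\varepsilon,\Lambda)$.

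**Theorem 3.3** *Let $\kappa\ge1$, $\Lambda\ge2\kappa$, $0<\varepsilon\le10^{-4}$ and $\nu=\log(1/\varepsilon)$.*

i) *We have*
$$T(\varepsilon,\Lambda)\le17(N+1)\kappa^2\nu\Big(1+\frac{17\kappa^2\nu}{\Lambda^2}\Big).$$

ii) *If $\kappa\ge3000$ and $H_1,H$ are separable and infinite-dimensional, then*
$$T(\varepsilon,\Lambda)\ge10^{-4}\,\nu\Big(1+\frac{\nu}{\Lambda^2}\Big).$$

Part i) is proved in Section 3.1 and part ii) in Section 4. The numerical constants have not been optimized.

### 3.1 Cascade Iterative Method

Fix $0<\tau\le1/(N+\|L\|^2)$ and define

$$\Psi_t(z,u)=z-\tau\Big(\sum_{i=1}^N(I-P_{K_{i,t}})z+L^*(Lz-u)\Big).$$

Choose integers $m,n\ge1$ and a starting point $z_0$, and put $z_{j,0}=z_0$ for $j=1,\dots,m$. For $k=0,\dots,n-1$, compute

$$z_{1,k+1}=\Psi_{km+1}(z_{1,k},b),\qquad z_{j,k+1}=\Psi_{km+j}(z_{j,k},Lz_{j-1,k})\quad(2\le j\le m). \tag{3.1}$$

The output, after $mn$ calls, is

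$$\mathcal M(b)=\frac1m\sum_{j=1}^mz_{j,n}. \tag{3.2}$$

For $m=1$ and fixed sets, this is the explicit scheme of [15] with a constant step and no regularizing term. For every $m$, only the first copy reads $b$. The next inequality shows that any perturbation a copy passes on is subtracted from its own.

**Proposition 3.4** *Let $\Delta_i=(I-P_{K_{i,t}})z-(I-P_{K_{i,t}})z'$. Then*

$$\|\Psi_t(z,u)-\Psi_t(z',u')\|^2+\tau\sum_{i=1}^N\|\Delta_i\|^2+\tau\|Lz-Lz'\|^2\le\|z-z'\|^2+\tau\|u-u'\|^2. \tag{3.3}$$

*Proof* Put $w=z-z'$ and $\rho=Lw-(u-u')$. Lemma 2.1 gives $\langle\Delta_i,w\rangle\ge\|\Delta_i\|^2$. The Cauchy–Schwarz inequality and the choice of $\tau$ give

$$\tau\Big\|\sum_i\Delta_i+L^*\rho\Big\|^2\le\sum_i\|\Delta_i\|^2+\|\rho\|^2 .$$

Expanding the square, we find that the first term of (3.3) is at most

$$\|w\|^2-\tau\sum_i\|\Delta_i\|^2+\tau\big(\|\rho\|^2-2\langle\rho,Lw\rangle\big).$$

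The last bracket equals $\|u-u'\|^2-\|Lw\|^2$. □

**Theorem 3.5** *The method (3.1)–(3.2) has the following properties.*

i) *For every instance and all $b,b'\in H^N$, solvable or not,*
$$\|\mathcal M(b)-\mathcal M(b')\|\le\sqrt{\tau n/m}\,\|b-b'\|.$$

ii) *Let $\Omega(b)\neq\emptyset$, $\kappa\ge1$ and $\eta\ge0$, and suppose that*
$$d(z,\Omega(b))^2\le\eta^2+\kappa^2R_t(z,b)^2\quad\text{for all } z,t. \tag{3.4}$$
*Put $p=\tau/\kappa^2$. If $np\ge m$, then*
$$d(\mathcal M(b),\Omega(b))^2\le\eta^2+\exp\Big(-\frac{(np-m)^2}{2np}\Big)\,d(z_0,\Omega(b))^2 .$$

*Proof* i) Let $z'_{j,k}$ be the iterates for $b'$. Add the inequalities (3.3) for $j=1,\dots,m$. The terms containing $L$ telescope, so

$$\sum_j\|z_{j,k+1}-z'_{j,k+1}\|^2\le\sum_j\|z_{j,k}-z'_{j,k}\|^2+\tau\|b-b'\|^2 .$$

Now sum over $k$, divide by $m$ and use the convexity of the squared norm.

ii) Put $D_{j,k}=d(z_{j,k},\Omega(b))^2$, $E_{j,k}=\|Lz_{j,k}-b\|^2$ and $E_{0,k}=0$. Apply (3.3) with $z'=P_{\Omega(b)}z_{j,k}$ and $u'=b$. Since $\Psi_t(z',b)=z'$, we get

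$$D_{j,k+1}+\tau\sum_id(z_{j,k},K_{i,km+j})^2+\tau E_{j,k}\le D_{j,k}+\tau E_{j-1,k}.$$

Let $S_{j,k}=\sum_{l=1}^j(D_{l,k}-\eta^2)$. Adding these inequalities for the first $j$ copies and using (3.4) yields

$$S_{j,k+1}\le S_{j,k}-\tau R_{km+j}(z_{j,k},b)^2\le S_{j,k}-p(S_{j,k}-S_{j-1,k}).$$

So Lemma 2.2 applies with $D=d(z_0,\Omega(b))^2$. By convexity, $d(\mathcal M(b),\Omega(b))^2\le\eta^2+S_{m,n}/m$, and the claim follows. □

*Proof of Theorem 3.3 i)* Take $z_0=0$, $\tau=1/(N+1)$, $p=\tau/\kappa^2$, and

$$n=\lceil16\nu/p\rceil,\qquad m=\lceil np\kappa^2/\Lambda^2\rceil .$$

Then $\tau n/m\le\Lambda^2$ and $m\le np/4+1\le np/2$. By Theorem 3.5 with $\eta=0$, the squared error is at most $\exp(-np/8)\le\varepsilon^2$. Since $np\le17\nu$, the number $mn$ satisfies the stated bound. □

*Remark 3.6* a) The cascade attains every fixed $\Lambda>\kappa$ with $O(\log^2(1/\varepsilon))$ calls: keep $np/m$ in a compact subinterval of $(1,\Lambda^2/\kappa^2]$. The threshold $\kappa$ cannot be lowered. If all sets are whole spaces and $L$ has rank one and norm $1/\kappa$, then every method with accuracy $\varepsilon$ has $\Lambda\ge(1-\varepsilon)\kappa$.

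b) The parameter $\eta$ admits ill-posed problems. Suppose that $d(z,\Omega(b))\le\chi(R_t(z,b))$ for all $z,t$, with $\chi$ nonnegative, nondecreasing and concave. Then, for every $\delta>0$, (3.4) holds with $\eta=\chi(\delta)$ and $\kappa=\max\{1,\chi(\delta)/\delta\}$.

### 3.2 Comparison with Tikhonov Regularization

With identity regularizers, the Tikhonov solutions converge to the solution of least norm [15, Theorem 3.1]. The error bound does not control the Lipschitz constant of this limit, even for fixed sets.

*Example 3.7* In (1.1), take $H_1=H_2=H=Q=\mathbb R^2$, $C=\{x:x_1\ge|x_2|\}$, $A=I$ and $B=\operatorname{diag}(1,\sigma)$ with $0<\sigma\le1$.

Every datum is $4$-regular. Indeed, given $(x,y)$, put $\rho=x-By-b$, $s=d(x,C)+\|\rho\|$ and $c=(\sqrt2s,0)$. Then $(x-\rho+c,y+c)$ is a solution within distance $2d(x,C)+3\|\rho\|$ of $(x,y)$.

For $b=(-1,0)$, every solution has $y_1\ge1$, so the solution of least norm is $x=0$, $y=(1,0)$. For $b'=(-1,-\sigma^2)$, every solution has $y_1+\sigma y_2\ge1+\sigma^2$, so the solution of least norm is $x=0$, $y=(1,\sigma)$. The difference quotient is $1/\sigma$.

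## 4 Lower Bounds for Relaxed Iterative Methods

We shall construct two nearby runs of a given method whose outputs are far apart relative to their data. The two answers at each call must be projections onto one convex set. To second order, this is one linear inequality for two positive semidefinite matrices. The following lemma solves all these inequalities simultaneously.

Let $e_0,\dots,e_T$ be the standard basis of $\mathbb R^{T+1}$, and let $\mathcal A\subset\{1,\dots,T\}$. For $t\in\mathcal A$, suppose that

$$0<r_t\le101,\quad\xi_t,\zeta_t\in\operatorname{span}\{e_0,\dots,e_{t-1}\},\quad\|\xi_t\|\le\frac{r_t}{1000},\quad\|\zeta_t\|\le r_t, \tag{4.1}$$

and define

$$\alpha_t=-\frac{r_t}4e_t,\quad\beta_t=\frac{e_0}2+\xi_t+\frac{r_t}4e_t,\quad\gamma_t=\frac{\zeta_t}2-\frac{r_t}4e_t,\quad\omega_t=\frac{e_0+\zeta_t}2+\frac{r_t}4e_t .$$

**Lemma 4.1** *Let $\ell,\Theta>0$ satisfy $80\Theta^2T<\ell^2$. There are positive semidefinite matrices $M_1,M_2$ such that*

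a) $\langle e_0,M_1e_0\rangle=4$ *and* $\langle e_0,M_2e_0\rangle=4\Theta^2$;

b) $\langle c,M_2c\rangle\ge\Theta^2/4$ *whenever* $\|c-e_0/2\|\le\exp(-2\ell)/4$;

c) $\langle\alpha_t,M_1\beta_t\rangle+\langle\gamma_t,M_2\omega_t\rangle>0$ *for every* $t\in\mathcal A$.

*Proof* Call $\psi,\varphi\in\mathbb R^{T+1}$ a *test pair* if $\psi_0=\varphi_0=2$ and $\|\varphi\|\le2\exp(2\ell)$. Put

$$U_t(\psi)=\langle\psi,\alpha_t\rangle\langle\psi,\beta_t\rangle=s_t(1+\langle\psi,\xi_t\rangle-s_t),\qquad s_t=-\frac{r_t\psi_t}4,$$

$$V_t(\varphi)=\langle\varphi,\gamma_t\rangle\langle\varphi,\omega_t\rangle=\frac14\Big[(1+\langle\varphi,\zeta_t\rangle)^2-\Big(1+\frac{r_t\varphi_t}2\Big)^2\Big].$$

It suffices to find a finite convex combination of the vectors $(U_t(\psi)+\Theta^2V_t(\varphi))_{t\in\mathcal A}$ with all entries positive. The corresponding averages $M_1$ of $\psi\psi^*$ and $M_2$ of $\Theta^2\varphi\varphi^*$ then satisfy a) and c). They also satisfy b), because $\langle\varphi,c\rangle\ge1/2$ for the vectors $c$ in b).

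If $\mathcal A$ is empty, any test pair works. Otherwise, by separation from the open positive orthant, it is enough to find for each nonzero $\lambda\in[0,\infty)^{\mathcal A}$ a test pair with

$$\sum_t\lambda_t\big(U_t(\psi)+\Theta^2V_t(\varphi)\big)>0. \tag{4.2}$$

Fix $\lambda$ and let $\Gamma=\sup\{\sum_t\lambda_tU_t(\psi):\psi_0=2\}$. The choice $\psi=2e_0-e_t/r_t$ gives $\Gamma\ge\lambda_t/8$, so $\Gamma>0$. If $\Gamma=\infty$, then (4.2) is immediate. Assume that $\Gamma<\infty$ and set $\mu=80\Gamma/\ell$.

For $a\in\mathbb R$ and $t\in\mathcal A$, write $x=r_t\exp(a)$ and define

$$(\pi_t(a),q_t(a))=\begin{cases}\big(2\min\{1,x^{-2}\},\,0\big)&\text{if }\lambda_t\min\{x,\sqrt x\}\ge\mu,\\ \big(0,\,\lambda_t\min\{x,1\}\big)&\text{otherwise.}\end{cases}$$

For $t\notin\mathcal A$, put $\pi_t=q_t=0$. When we build $\varphi$ below, $\pi_t$ will bound the growth of $\log\|\varphi\|$, and $q_t$ will bound the loss in (4.2). The increasing function $g(x)=\min\{x,\sqrt x\}$ satisfies $\min\{x,1\}\le2xg'(x)$ for $x\ne1$. Since $da=dx/x$, it follows that

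$$\int_{\mathbb R}q_t(a)\,da\le2\mu . \tag{4.3}$$

*Step 1. If $a_{t+1}\ge a_t+\pi_t(a_t)$ for $1\le t<T$, then $\sum_{t=1}^T\pi_t(a_t)\le\ell$.*

Write $\pi_t=\pi_t(a_t)$, $J_t=\exp(a_t)$ and $x_t=r_tJ_t$. From $J_{s+1}^2\ge J_s^2(1+2\pi_s)$ we get

$$\sum_{s<t}J_s^2\pi_s\le J_t^2/2 .$$

Split the indices with $\pi_t>0$ into classes. The class $I_0$ is given by $x_t\le1$, and for $k\ge1$ the class $I_k$ is given by $2^{k-1}<x_t\le2^k$. On $I_k$ we have $\pi_t\le2\cdot4^{1-k}$.

Fix $k$. Let $\psi_0=2$, let $\psi_t=-J_t\pi_t/2$ for $t\in I_k$, and let the other coordinates vanish. For $t\in I_k$ we obtain $\sum_{0<s<t}\psi_s^2\le4^{-k}J_t^2$. Hence, by (4.1),

$$|\langle\psi,\xi_t\rangle|\le\frac{2r_t+2^{-k}x_t}{1000}\le\frac14 .$$

Also $s_t=x_t\pi_t/8\le1/4$, so $U_t(\psi)\ge x_t\pi_t/16$. Since $\lambda_tg(x_t)\ge\mu$, this gives

$$\lambda_tU_t(\psi)\ge\frac{\mu\pi_t}{16}\max\{1,\sqrt{x_t}\}\ge\frac{\mu\pi_t}{16}\,2^{(k-1)/2}.$$

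For $t\notin I_k$ we have $U_t(\psi)=0$. The definition of $\Gamma$ therefore yields $\sum_{t\in I_k}\pi_t\le16\cdot2^{(1-k)/2}\Gamma/\mu$. Summing over $k\ge0$, we get $\sum_t\pi_t\le80\Gamma/\mu=\ell$.

*Step 2. A family of separated paths.*

For $\theta\in[0,\ell]$, define $\rho_0(\theta)=\theta+\log2$ and

$$\rho_t(\theta)=\sup_{0\le\theta'\le\theta}\big[\rho_{t-1}(\theta')+\pi_t(\rho_{t-1}(\theta'))+\theta-\theta'\big].$$

Then $\rho_t(\theta)-\theta$ is nondecreasing in $\theta$, and

$$\rho_t(\theta)\ge\rho_{t-1}(\theta)+\pi_t(\rho_{t-1}(\theta)). \tag{4.4}$$

Starting from $\theta_T=\theta$, choose successively $\theta_{t-1}\le\theta_t$ attaining the supremum for $\rho_t(\theta_t)$ up to an arbitrarily small error. The numbers $a_t=\rho_{t-1}(\theta_{t-1})$ satisfy the hypothesis of Step 1. Telescoping and letting the errors vanish, we obtain

$$\rho_T(\theta)\le\log2+\theta+\ell\le\log2+2\ell . \tag{4.5}$$

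Each $\rho_{t-1}$ has a $1$-Lipschitz inverse on its range. So (4.3) implies $\int_0^\ell q_t(\rho_{t-1}(\theta))\,d\theta\le2\mu$, and we may fix $\theta$ with

$$\sum_tq_t(\rho_{t-1}(\theta))\le2\mu T/\ell . \tag{4.6}$$

*Step 3. Construction of $\varphi$.*

Now let $a_t=\rho_{t-1}(\theta)$ and $x_t=r_t\exp(a_t)$. Put $\varphi_0=2$. For $t\ge1$, put $\varphi_t=-2\min\{x_t,1\}/r_t$ if $\pi_t(a_t)>0$, and $\varphi_t=0$ otherwise. In both cases $\varphi_t^2=2\pi_t(a_t)\exp(2a_t)$. By (4.4) and induction,

$$\sum_{s\le t}\varphi_s^2\le\exp(2\rho_t(\theta)).$$

Thus $\|\varphi\|\le2\exp(2\ell)$ by (4.5), and $|\langle\varphi,\zeta_t\rangle|\le x_t$ by (4.1).

If $\pi_t(a_t)>0$, then $1+r_t\varphi_t/2=(1-x_t)_+\le|1+\langle\varphi,\zeta_t\rangle|$, so $V_t(\varphi)\ge0$. Otherwise $V_t(\varphi)\ge-\frac12\min\{x_t,1\}$. Hence (4.6) gives

$$\Theta^2\sum_t\lambda_tV_t(\varphi)\ge-\frac{\Theta^2\mu T}{\ell}=-\frac{80\Theta^2T}{\ell^2}\,\Gamma>-\Gamma .$$

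A vector $\psi$ that nearly attains $\Gamma$ now yields (4.2). □

**Theorem 4.2** *Let $H_1,H$ be separable and infinite-dimensional, and let $\kappa\ge3000$, $0<\varepsilon<1/8$ and $\Lambda>0$. Every method with $T$ calls, accuracy $\varepsilon$ and Lipschitz constant $\Lambda$ satisfies*

$$\varepsilon\ge100^{-(T+1)}\qquad\text{and}\qquad\Lambda^2T\ge\frac1{1280}\log^2\frac1{8\varepsilon}.$$

*Proof* Identify $H_1$ with $H\times H$ and put $A_1(u,v)=u$. Let all other operators and right-hand sides vanish, and let all sets other than $C_1$ and its relaxations be whole spaces. The remaining components play no role and are suppressed. We write $K$ for $C_1$ and $K^t$ for $C_{1,t}$.

Choose an orthonormal basis $h,h_1,h_2,\dots$ of $H$ and identify $\mathbb R^d$ with $\operatorname{span}\{h_1,\dots,h_d\}$. Put $\ell=\frac12\log(1/(8\varepsilon))$, and fix any $\Theta>0$ with $80\Theta^2T<\ell^2$.

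*Step 1. A random run.*

Let $F,G$ be independent standard $d\times(T+1)$ matrices with columns $f_0,\dots,f_T$ and $g_0,\dots,g_T$. Give the method the datum $b=f_0/2$, and set $p_0=g_0/2$. When the method asks $w_t=(u_t,v_t)$, put

$$p_t=p_{t-1}\pm100^{-t}h,\qquad d_t=v_t-p_t,\qquad r_t=\|d_t\|,$$

with the sign opposite to that of $\langle v_t-p_{t-1},h\rangle$. Thus $r_t\ge100^{-t}$. Here and below, ties between signs are broken by a fixed rule. We answer as follows.

- The call is *far* if $\|w_t\|>100$. Choose $c_t=(\pm20h,0)$ with $\langle w_t,c_t\rangle\ge0$, and return the projection of $w_t$ onto the closed ball $\mathcal B_t$ with center $c_t$ and radius $10$.
- It is *idle* if it is not far and $\sum_{s<t}\langle f_s,u_t-b\rangle^2>(r_t/1000)^2$. Return $w_t$.
- Otherwise it is *active*. Return
$$z_t=\Big(u_t+\frac{r_t}4f_t,\ p_t+\frac{d_t}2+\frac{r_t}4g_t\Big). \tag{4.7}$$

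Let $v_{T+1}$ be the second component of the output, and define $p=p_{T+1}$ by the same rule. Then

$$\|p-p_t\|\le r_t/99\quad(1\le t\le T),\qquad\|v_{T+1}-p\|\ge100^{-(T+1)}. \tag{4.8}$$

Finally, let $s$ be the projection of $v_{T+1}$ onto the closed ball of radius $2$ about $0$.

*Step 2. A limiting record.*

The *record* of a run lists the types of its calls, all chosen signs, the vector $G^*s$, and the quantities $r_t$, $F^*(u_t-b)$, $G^*d_t$ for calls that are not far. We enter zeros for far calls. Records lie in a fixed finite-dimensional space and are bounded in probability as $d\to\infty$. Hence their laws converge along a subsequence.

Fix a record in the support of the limit law. Each of its neighborhoods has probability bounded away from zero for large $d$ in this subsequence. From now on, $\hat s,r_t,\xi_t,\zeta_t$ denote the entries of this fixed record, and $\mathcal A$ is its set of active calls.

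The vectors $u_t-b$ and $d_t$, and the type of call $t$, depend only on columns with index less than $t$. Lemma 2.3 therefore shows that (4.1) holds for $t\in\mathcal A$. For idle calls we have $\|\xi_t\|\ge r_t/1000>0$. Let $M_1,M_2$ be given by Lemma 4.1.

*Step 3. Two correlated runs.*

Fix a small $\delta>0$. Constants in $O(\cdot)$ will depend only on the fixed record and on $M_1,M_2$. Using six independent standard matrices, define

$$F^\pm=F_0(I-\delta^2M_1)^{1/2}+\delta F_\pm M_1^{1/2},\qquad G^\pm=G_0(I-\delta^2M_2)^{1/2}+\delta G_\pm M_2^{1/2}.$$

Each pair $(F^\pm,G^\pm)$ has the law of $(F,G)$ and generates a run, which we mark by $\pm$. Given $(F_0,G_0)$, the two runs are independent and identically distributed. By Jensen's inequality, the probability that both records lie in a given set is at least the square of the probability for one record.

The Gaussian matrix $G^\mp-G^\pm(I-\delta^2M_2)$ is uncorrelated with $(F^\pm,G^\pm)$, and hence independent of that pair. It has the law of a standard matrix times a fixed matrix. By Lemma 2.3, its adjoint sends $s^\pm$, the columns $g_t^\pm$, and the vectors $d_t^\pm$ of calls that are not far to zero in probability. The same holds for $F^\mp-F^\pm(I-\delta^2M_1)$, with the columns $f_t^\pm$ and the vectors $u_t^\pm-b^\pm$ of calls that are not far.

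We can therefore select a sequence of dimensions and outcomes along which:

- both records converge to the fixed record and have its types and signs;
- all the quantities in the preceding paragraph tend to zero;
- $(F^\pm)^*F^\pm\to I$ and $(G^\pm)^*G^\pm\to I$.

All limits below refer to this sequence.

Let $v^\pm$ be linear combinations of the vectors $s^\pm,g_t^\pm,d_t^\pm$ above, with coefficients converging to the same limits for both signs. Then $(G^\pm)^*v^\pm$ tends to a common vector $\hat v$, which we call their *coordinates*. For every $c\in\mathbb R^{T+1}$,

$$\langle v^\pm,(G^\pm-G^\mp)c\rangle\to\delta^2\langle\hat v,M_2c\rangle . \tag{4.9}$$

In particular, $\langle v^+-v^-,(G^+-G^-)\hat v\rangle$ and $\|(G^+-G^-)\hat v\|^2$ both tend to $2\delta^2\langle\hat v,M_2\hat v\rangle$. The Cauchy–Schwarz inequality then gives

$$\liminf\|v^+-v^-\|^2\ge2\delta^2\langle\hat v,M_2\hat v\rangle . \tag{4.10}$$

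The analogous statements hold for $F^\pm$ and $M_1$. By Lemma 4.1 a),

$$\|b^+-b^-\|^2\to2\delta^2,\qquad\|p^+-p^-\|^2\to2\delta^2\Theta^2. \tag{4.11}$$

*Step 4. Both runs belong to one instance.*

Let $W=[p^+,p^-]$ and $K=[b^+,b^-]\times W$. Eventually $K$ lies in the unit ball and has diameter $O(\delta)$. Denote the answers at call $t$ by $z_t^\pm$, and put

$$K^t=\begin{cases}\operatorname{conv}(K\cup\mathcal B_t)&\text{if call } t \text{ is far},\\ \operatorname{conv}(K\cup\{z_t^+,z_t^-\})&\text{otherwise.}\end{cases}$$

For $t>T$, put $K^t=K$. These sets are closed and convex, and they contain $K$. We claim that, if $\delta$ is small, then eventually $P_{K^t}w_t^\pm=z_t^\pm$ for all $t\le T$. This is clear for idle calls. For the others we use Lemma 2.1.

For a far call in either run, let $n=(w_t-c_t)/\|w_t-c_t\|$. Then $z_t=c_t+10n$ and $\langle n,c_t\rangle\ge-400/80=-5$. Hence $\langle n,z_t-k\rangle\ge4$ for $k\in K$. The required inequality on $\mathcal B_t$ holds by the definition of $z_t$.

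For an active call in either run, put

$$n=w_t-z_t=(n_1,n_2)=\Big(-\frac{r_t}4f_t,\ \frac{d_t}2-\frac{r_t}4g_t\Big).$$

By (4.1) and (4.7), $\|n\|^2\to3r_t^2/8$ and $\langle n,z_t-(b,p_t)\rangle\to r_t^2/8$. Together with (4.8), this gives

$$\langle n,z_t-k\rangle\ge\frac{r_t^2}8-\frac{r_t^2}{99}-O(\delta)-o(1)>0\qquad(k\in K).$$

It remains to compare the two answers. Write $z_t^\pm=(\bar u^\pm,\bar v^\pm)$. The vectors $\bar u^\pm$ have coordinates $\beta_t$, and $n_1^\pm=F^\pm\alpha_t+o(1)$. The analogue of (4.9) for $F^\pm$ gives

$$\langle n_1^+,\bar u^+-\bar u^-\rangle\to\delta^2\langle\alpha_t,M_1\beta_t\rangle .$$

The vectors $n_2^\pm$ have coordinates $\gamma_t$, and their norms have the same limit. Therefore

$$\langle n_2^+,n_2^+-n_2^-\rangle=\tfrac12\|n_2^+-n_2^-\|^2+o(1).$$

Since the two runs use the same signs, we also have

$$\bar v^+-\bar v^-=n_2^+-n_2^-+(G^+-G^-)(\omega_t-\gamma_t)+o(1).$$

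Now (4.9), (4.10) and Lemma 4.1 c) yield

$$\liminf\langle n^+,z_t^+-z_t^-\rangle\ge\delta^2\big(\langle\alpha_t,M_1\beta_t\rangle+\langle\gamma_t,M_2\omega_t\rangle\big)>0 .$$

The same holds with the runs exchanged, which proves the claim. By induction on $t$, the method applied to this instance with datum $b^\pm$ produces exactly the run $\pm$.

*Step 5. The data $b^\pm$ are $3000$-regular.*

We have $\Omega(b^\pm)=\{b^\pm\}\times W$. For each $t\le T$ we find a unit vector $a\perp b^+-b^-$ such that

$$d(v,W)\le2000\langle a,u-b^+\rangle\qquad\text{for all }(u,v)\in K^t. \tag{4.12}$$

Both sides vanish on $K$. By convexity, it suffices to check (4.12) on $\mathcal B_t$ or at the two answers.

For a far call, take $a=\pm h$, with the sign of $c_t$. On $\mathcal B_t$ we have $\langle a,u-b^+\rangle\ge10$ and $d(v,W)\le11$.

For an active call put $e=e_t$, and for an idle call put $e=\xi_t/\|\xi_t\|$. Let $a'=(F^++F^-)e/2$. The analogue of (4.9) shows that $\langle a',b^+-b^-\rangle\to0$, that $\limsup\|a'\|\le1$, and that the answers $(\bar u^\pm,\bar v^\pm)$ satisfy

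$$\langle a',\bar u^\pm-b^\pm\rangle\ge r_t/1000-O(\delta^2)-o(1).$$

By (4.11), projecting $a'$ onto $(b^+-b^-)^\perp$ changes it by $o(1)$. Let $a$ be this projection, normalized. By (4.8), $d(\bar v^\pm,W)\le1.02\,r_t+o(1)$. So (4.12) eventually holds if $\delta$ is small.

It follows that $d(z,\Omega(b^\pm))\le2001\|A_1z-b^\pm\|$ for $z\in K^t$. This is also clear for $t>T$. Applying it to $P_{K^t}z$, we obtain for every $z$ and $t$

$$d(z,\Omega(b^\pm))\le2002\,d(z,K^t)+2001\|A_1z-b^\pm\|\le3000\,R_t(z,b^\pm).$$

*Step 6. Conclusion.*

The guarantees of the method apply to both runs. Accuracy gives $d(v_{T+1}^+,W)\le\varepsilon$. By (4.8) and (4.11),

$$100^{-(T+1)}\le\varepsilon+\sqrt2\,\delta\Theta .$$

Letting $\delta\to0$ proves the first assertion.

We also have $d(s^+,W)\le\varepsilon$ and $(G^+)^*p^+\to e_0/2$. Hence, for small $\delta$,

$$\|\hat s-e_0/2\|\le\varepsilon+\sqrt2\,\delta\Theta\le2\varepsilon=\exp(-2\ell)/4 .$$

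Lemma 4.1 b) and (4.10) give $\liminf\|s^+-s^-\|^2\ge\delta^2\Theta^2/2$. On the other hand,

$$\|s^+-s^-\|^2\le\Lambda^2\|b^+-b^-\|^2\to2\delta^2\Lambda^2 .$$

Thus $\Theta\le2\Lambda$ for every $\Theta>0$ with $80\Theta^2T<\ell^2$. This forces $320\Lambda^2T\ge\ell^2$, which is the second assertion. □

*Proof of Theorem 3.3 ii)* For $\varepsilon\le10^{-4}$, the first inequality of Theorem 4.2 gives $T\ge\nu/10$. Since $\log(1/(8\varepsilon))\ge3\nu/4$, the second gives $T\ge\nu^2/(2300\Lambda^2)$. Averaging the two bounds proves the claim. □

*Remark 4.3* a) Under the assumptions of Theorem 4.2, any family of methods with $T=O(\log(1/\varepsilon))$ has Lipschitz constants at least of order $\sqrt{\log(1/\varepsilon)}$. The cascade with $m=1$ attains this order, and larger values of $m$ give the rest of (1.2).

b) By (4.12), each $K^t$ meets $\{A_1z=b^\pm\}$ exactly in $\Omega(b^\pm)$. Theorem 4.2 can therefore also be read as a lower bound for exact projections, when a method makes one pass through a system of $T$ constraint sets.

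c) If a method may project repeatedly onto the same fixed sets, Theorem 3.3 i) remains valid. We do not know whether the square of the logarithm is necessary in that case.
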